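# The exact Berry-Esséen rate of wavelet estimation in nonparametric regression with LNQD innovations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the normal approximation of the wavelet regression estimator whose errors form a linear process with linearly negative quadrant dependent (LNQD) innovations. The innovations have a moment of order $2+\delta$, $0<\delta\le1$, and the spectral density of the errors is bounded away from zero and infinity. We prove a Berry-Esséen bound in terms of $N=n/2^m$, where $m$ is the resolution level, which contains no block lengths. For an equispaced design, an interior point and covariance tails $O(k^{-\beta})$, we also determine the worst-case rate. For a Lipschitz kernel that changes sign it is exactly $N^{-\min(\delta/2,\beta/3)}$. For a nonnegative kernel the exact exponent is $\min(\delta/2,\beta)$. In particular, with third moments and a sign-changing Lipschitz kernel, the rate $N^{-1/2}$ holds uniformly if and only if $\beta\ge3/2$.

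**Keywords:** wavelet estimation; Berry-Esséen bound; LNQD sequence; signed weights; lower bound

**Mathematics Subject Classification:** 60F05, 62G08, 62G20

## 1. Introduction

Suppose that we observe
$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\tag{1.1}$$
with nonrandom design points $x_{ni}$, centered errors $\varepsilon_{ni}$ and an unknown function $g$ on $[0,1]$. Weighted estimators of $g$ were studied by Georgiev [1] for independent errors, by Roussas et al. [2] for mixing errors, and by Yang [3] and Liang and Li [4] under negative association.

This paper concerns the wavelet estimator of Antoniadis et al. [5],
$$\hat g_n(t)=\sum_{i=1}^nY_{ni}\int_{A_i}E_m(t,s)\,ds,\qquad E_m(t,s)=2^m\sum_{k\in\mathbb Z}\phi(2^mt-k)\phi(2^ms-k).\tag{1.2}$$
Here $\phi$ is a scaling function, $m=m(n)$, and $A_1,\dots,A_n$ are consecutive intervals of positive length partitioning $[0,1]$. Berry-Esséen bounds for (1.2) under various kinds of dependence appear in [6–8]. We use the following notions.

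**Definition 1.1.** [9] A pair $(Y,Z)$ is negative quadrant dependent (NQD) if $P(Y>y,Z>z)\le P(Y>y)P(Z>z)$ for all $y,z$.

**Definition 1.2.** [10] A sequence $\{X_i\}$ is LNQD if $\sum_{i\in A}r_iX_i$ and $\sum_{i\in B}r_iX_i$ are NQD whenever $A,B$ are disjoint finite sets and all $r_i\ge0$.

For linear processes with LNQD innovations, Ding et al. [11] obtained the rate $O(n^{-1/6})$ for weighted kernel estimators. The closest work to ours is that of Hu and Wang [12]. Their Theorem 2.1 bounds the Kolmogorov error of the standardized estimator (1.2) by
$$C\{\gamma_{1n}^{1/3}+\gamma_{2n}^{1/3}+\gamma_{2n}^{\delta/2}+\gamma_{3n}^{1/3}+u^{1/3}(q_n)\}.\tag{1.3}$$
Here $q_n=o(p_n)$ are block lengths, $a_j$ and $u$ are defined in Section 2, and
$$\gamma_{1n}=2^mq_n/p_n,\qquad \gamma_{2n}=2^mp_n/n,\qquad \gamma_{3n}=n\Big(\sum_{|j|>n}|a_j|\Big)^2$$
are assumed to tend to zero. This gives rates close to $n^{-1/6}$ at best. El Alem et al. [13] recently stated the rate $n^{-1/9}$ for a wider class of errors, when the weights are positive or their negative part is negligible.

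For ordinary sums, Birkel [14] and Pan [15] reached $n^{-1/2}$ up to logarithms under positive and negative association respectively, with exponentially decaying covariances. Louhichi [16] and Wang and Zhang [17] gave slower rates under power decay, and Wiroonsri [18] gave $L^1$ bounds by Stein's method. Jirak [19] proved the rate $n^{-1/2}$ for weakly dependent functions of independent variables, a structure not assumed here.

The usual wavelet kernels change sign, and an LNQD sequence multiplied by weights of both signs need not be LNQD. So even an optimal theorem for LNQD sums does not settle the problem for (1.2). Our purpose is to improve (1.3) to a bound of the correct order and to show that the change of sign has a real cost: it divides the exponent contributed by the covariances by three.

Section 2 contains the assumptions and results. Section 3 states the lemmas and derives the results from them. The lemmas are proved in Section 4, and the Appendix collects known facts.

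We write $c,C$ for positive constants, independent of $n$, that may change from line to line. The norm of $\ell^2(\mathbb Z)$ is $\|\cdot\|$, $x^\pm=\max(\pm x,0)$, and $\mathcal N$ is a standard normal variable with distribution function $\Phi$. For centered $W$ with positive variance, put
$$d(W)=\sup_x\big|P\big(W\le x\sqrt{\operatorname{Var}W}\big)-\Phi(x)\big|.$$

## 2. Basic assumptions and main results

Let $t\in[0,1]$, $N=n/2^m\ge1$, $0<\delta\le1$ and $p=2+\delta$.

**Assumption (A1)** The vector $(\varepsilon_{ni})_{i\le n}$ is distributed as $(\xi_i)_{1\le i\le n}$, where $\xi_i=\sum_{j\in\mathbb Z}|a_j|e_{i-j}$ and $\sum|a_j|<\infty$. The $e_j$ are identically distributed, centered and LNQD, with $E|e_0|^p<\infty$.

**Assumption (A2)** The sequence $\{\xi_i\}$ has a spectral density lying between two positive constants.

**Assumption (A3)** The function $\phi$ is bounded and compactly supported, $\int E_0(x,s)\,ds=1$ for all $x$, and $\max_i|A_i|\le C/n$.

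**Assumption (A4)** $\operatorname{Var}\hat g_n(t)\ge c/N$.

**Remark 2.1.** Assumptions (A1) and (A2) are those of [12]. Condition (A4) is stated there as Lemma 3.5 and used throughout the proof. We list it separately because our verification needs more. It holds if $\min_i|A_i|\ge c/n$ and $E_m(t,\cdot)$ vanishes outside $[0,1]$. Indeed, the weights in (1.2) then sum to one and at most $CN$ of them are nonzero, so (A2) and the Cauchy–Schwarz inequality give (A4).

Set $\Delta_n(t)=d(\hat g_n(t)-E\hat g_n(t))$ and
$$u(k)=\sup_i\sum_{j:|j-i|\ge k}|\operatorname{Cov}(e_i,e_j)|,\qquad \eta_n=\sum_j|a_j|\min(1,j^2/N^2),$$
$$\Gamma_n(\tau)=N^{-\delta/2}+\max_{1\le k\le N}(k/N)^{\delta/2}u^\tau(k).$$

**Theorem 2.1.** Let (A1)–(A4) hold.

(i) If $\phi$ is Lipschitz, then
$$\Delta_n(t)\le C\{\Gamma_n(1/3)+\eta_n^{1/3}\}.\tag{2.1}$$
The term $\eta_n^{1/3}$ can be omitted if all $|A_i|=1/n$ and $E_m(t,\cdot)$ vanishes outside $[0,1]$.

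(ii) If $E_m(t,\cdot)\ge0$, then $\Delta_n(t)\le C\Gamma_n(\tau)$ for every $\tau\in(0,1)$.

The constants depend only on $\delta,\tau,\phi$, upper bounds for $\sum|a_j|$ and $E|e_0|^p$, and the constants in (A2)–(A4).

**Remark 2.2.** Under the conditions attached to (1.3), the bound (2.1) implies (1.3) for every $u$. First,
$$\Gamma_n(1/3)\le C\{(q_n/N)^{\delta/2}+u^{1/3}(q_n)\},\qquad q_n/N\le C\gamma_{2n}.$$
Second, $\gamma_{3n}\to0$ gives $\eta_n\le CN^{-1/2}$, whereas $\gamma_{1n}\gamma_{2n}\ge1/N$ shows that (1.3) is never of smaller order than $N^{-1/6}$.

**Corollary 2.1.** Under (A1)–(A4) with Lipschitz $\phi$, $\Delta_n(t)\to0$ whenever $2^m=o(n)$.

**Corollary 2.2.** Let (A1)–(A4) hold with Lipschitz $\phi$, and let $u(k)=O(k^{-\beta})$, $\beta>0$. Suppose that $\sum|j|^{3\delta/2}|a_j|<\infty$, or that the conditions for omitting $\eta_n$ hold. Then
$$\Delta_n(t)=O\big(N^{-\min(\delta/2,\beta/3)}\big).$$

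To state the converse, let $\mathcal E(\delta,\beta)$ be the class of identically distributed, centered, weakly stationary LNQD sequences such that
$$E|e_0|^p\le24,\qquad u(k)\le k^{-\beta},\qquad \tfrac12\|x\|^2\le\operatorname{Var}\sum x_ie_i\le2\|x\|^2\quad(x\in\ell^2).$$
Let $\Delta_n^*(t)$ be the supremum of $\Delta_n(t)$ over this class, with errors $\xi_i=e_i$. We call the kernel *sign-changing* if $E_0(x,\cdot)$ takes a negative value for every $x$.

**Theorem 2.2.** Let (A3) hold with $|A_i|=1/n$. Fix $t\in(0,1)$ and $\beta>0$, and let $m\to\infty$ and $N\to\infty$. The following hold for all large $n$.

(i) If $\phi$ is Lipschitz and the kernel is sign-changing, then
$$cN^{-\min(\delta/2,\beta/3)}\le\Delta_n^*(t)\le CN^{-\min(\delta/2,\beta/3)}.$$
An error of at least $cN^{-\beta/3}$ occurs with standard normal marginals and a covariance function that does not depend on $n$.

(ii) If $E_0\ge0$, then for every $\beta'\in(0,\beta)$,
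$$cN^{-\min(\delta/2,\beta)}\le\Delta_n^*(t)\le C_{\beta'}N^{-\min(\delta/2,\beta')}.$$

**Remark 2.3.** A kernel that reproduces quadratic polynomials is sign-changing, because $\int E_0(x,s)(s-x)^2ds=0$. Thus (i) covers the Daubechies systems with at least three vanishing moments, while (ii) covers the Haar system. For $\delta=1$ and $\beta=1$, the exact rates are $N^{-1/3}$ and $N^{-1/2}$ respectively.

**Remark 2.4.** The lower bounds are worst-case statements, and the extremal joint law depends on $n$. Part (ii) gives the exact order when $\beta>\delta/2$, and only the exact exponent otherwise. We do not claim that the term $\eta_n^{1/3}$ is sharp.

## 3. Preliminary lemmas

Define $(\mathcal Ax)_l=\sum_j|a_j|x_{l+j}$, so that $\sum x_i\xi_i=\sum(\mathcal Ax)_le_l$. Let $w_i=N\int_{A_i}E_m(t,s)\,ds$ for $1\le i\le n$, and $w_i=0$ otherwise. Then
$$N\{\hat g_n(t)-E\hat g_n(t)\}\overset d=\sum_l(\mathcal Aw)_le_l.\tag{3.1}$$

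**Lemma 3.1.** Under (A1) and (A2), $\{e_j\}$ is weakly stationary, $u(1)\le Ee_0^2$, and $c\|x\|^2\le\operatorname{Var}\sum x_ie_i\le C\|x\|^2$ for $x\in\ell^2$.

The next two lemmas concern a centered LNQD sequence $\{X_i\}_{i\in\mathbb Z}$ with finitely many nonzero terms. Put $S_A=\sum_{i\in A}X_i$ and $v(A)=\sum_{i\in A}EX_i^2$, so that $\operatorname{Var}S_A\le v(A)$. Suppose that, for some $\Lambda$ and $\vartheta\in(\delta/2,1)$, all $i$, all $A\subset\mathbb Z$ and all integers $1\le q\le v(\mathbb Z)$,
$$\begin{gathered}E|X_i|^p\le\Lambda EX_i^2,\qquad v(A)\le\Lambda\operatorname{Var}S_A,\\ \sum_{i,j\in A}|\operatorname{Cov}(X_i,X_j)|\min(1,|i-j|/q)\le\Lambda q^{-\vartheta}v(A).\end{gathered}\tag{3.2}$$
Fix $\alpha\in(1/2,\vartheta/\delta)$ and put $\lambda=\vartheta/\alpha>\delta$. In these two lemmas the constants depend only on $\delta,\vartheta,\alpha,\Lambda$. For centered $Y$ we use Zolotarev's distance [20]
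$$\zeta(Y)=\sup\big\{|E\psi(Y)-E\psi(\sqrt{\operatorname{Var}Y}\,\mathcal N)|:\ |\psi''(x)-\psi''(x')|\le|x-x'|^\delta\ \text{for all }x,x'\big\}.$$

**Lemma 3.2.** Assume (3.2) and $1\le y\le v(\mathbb Z)^{1/2}$. Every set $A$ has a partition into blocks $B$ with $\operatorname{Var}S_B\le Cy^{1/\alpha}$ and

(i) $\sum_B|\operatorname{Cov}(S_B,S_{A\setminus B})|\le Cy^{-\lambda}v(A)$;

(ii) $\sum_BE[|S_B|^p;|S_B|>y]\le Cv(A)$;

(iii) $\sum_B\zeta(S_B)\le Cv(A)$.

**Lemma 3.3.** Under (3.2), $d(S_A)\le C(\operatorname{Var}S_A)^{-\delta/2}$ whenever $\operatorname{Var}S_A>0$.

For $b\in\ell^2$, the interaction between the positive and negative weights is measured by
$$\rho(b)=N^{-1}\sum_{l,l'}b_l^+b_{l'}^-|\operatorname{Cov}(e_l,e_{l'})|.$$

**Lemma 3.4.** Assume (A1) and (A2). Let $W=\sum b_le_l$, where $\sup|b_l|\le C$, $\|b\|^2\le CN$ and $\operatorname{Var}W\ge cN$. Then, for $0<\tau<1$,
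$$d(W)\le C\{\Gamma_n(\tau)+\rho(b)^{1/3}\}.$$

**Lemma 3.5.** Under (A1)–(A3), $b=\mathcal Aw$ satisfies $\sup|b_l|\le C$ and $\|b\|^2\le CN$. If $\phi$ is Lipschitz, then $\rho(b)\le C\{\Gamma_n(1/3)^3+\eta_n\}$. The term $\eta_n$ can be omitted in the case described in Theorem 2.1(i).

**Lemma 3.6.** Given $\beta,c_0,C_0>0$, there are $\varkappa,c>0$ with the following property. Let $b$ be a unit vector supported on an interval $J$ of at most $C_0N$ integers, with $|b_i|\le C_0N^{-1/2}$. Let $\mathcal P\subset\mathbb Z$ satisfy $\|b1_{\mathcal P}\|\ge c_0$ and $\|b1_{\mathcal P^c}\|\ge c_0$.

(i) Some sequence in $\mathcal E(\delta,\beta)$ has standard normal marginals, covariances $-\varkappa|i-j|^{-1-\beta}$ for $i\ne j$, and
$$\Big|P\Big(\sum b_ie_i\le0\Big)-\tfrac12\Big|\ge cN^{-\beta}.$$

(ii) If $\mathcal P=\{i:b_i>0\}$, the same holds with $cN^{-\beta/3}$ on the right.

**Proof of Theorem 2.1.** Apply Lemmas 3.4 and 3.5 to (3.1), whose variance is at least $cN$ by (A4). In case (ii), $\mathcal Aw\ge0$, so $\rho(\mathcal Aw)=0$. ∎

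**Proof of Corollary 2.1.** Lemma 3.1 gives $u(k)\to0$, hence $\Gamma_n(1/3)\to0$. Dominated convergence gives $\eta_n\to0$. ∎

**Proof of Corollary 2.2.** We have $\Gamma_n(\tau)\le CN^{-\min(\delta/2,\tau\beta)}$ and $\eta_n\le N^{-3\delta/2}\sum|j|^{3\delta/2}|a_j|$. ∎

**Proof of Theorem 2.2.** For large $n$, $E_m(t,\cdot)$ vanishes outside $[0,1]$. The upper bounds follow from Remark 2.1 and Theorem 2.1, with $\tau=\beta'/\beta$ in (ii).

The vector $b=w/\|w\|$ is supported on at most $CN$ consecutive integers, and $|b_i|\le CN^{-1/2}$. For large $N$ its squared norm can be split into two parts of size at least $1/4$. Lemma 3.6(i) then gives $\Delta_n^*(t)\ge cN^{-\beta}$.

In case (i), the function $x\mapsto\min_sE_0(x,s)$ is continuous, periodic and negative. By the Lipschitz property, $E_0(x,\cdot)\le-c$ on some interval of length $c$, uniformly in $x$. Since its integral is one, it is also at least $c$ on another such interval. Hence $\|b^\pm\|\ge c$, and Lemma 3.6(ii) gives $\Delta_n^*(t)\ge cN^{-\beta/3}$.

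It remains to prove $\Delta_n^*(t)\ge cN^{-\delta/2}$. Take the $e_i$ to be independent copies of
$$(1-N^{-\delta/2})^{1/2}\mathcal N+\sqrt N(\Pi_1-\Pi_2),$$
where the three variables are independent and $\Pi_1,\Pi_2$ are Poisson with mean $N^{-p/2}/2$. The variance is one, and $E|\Pi_1-\Pi_2|^p\le E(\Pi_1-\Pi_2)^4\le4N^{-p/2}$. So the sequence belongs to $\mathcal E(\delta,\beta)$. For $S=\sum b_ie_i$ and $x_i=s\sqrt Nb_i$,
$$\log Ee^{\mathrm isS}+s^2/2=N^{-p/2}\sum_i(\cos x_i-1+x_i^2/2).$$
The right side is nonnegative. For $|s|\le1$ it is at least $cs^4N^{-\delta/2}$, because $|x_i|\le C$ and $\sum b_i^4\ge c/N$. Integrating the characteristic function against the normal density gives
$$cN^{-\delta/2}\le Ee^{-S^2/2}-Ee^{-\mathcal N^2/2}\le2d(S).\qquad∎$$

## 4. Proofs of the preliminary lemmas

**Proof of Lemma 3.1.** Distinct innovations have nonpositive covariance. Splitting $x$ into $x^+$ and $x^-$ therefore gives $\operatorname{Var}\sum x_ie_i\le2Ee_0^2\|x\|^2$. Together with (A2), this yields $\|\mathcal Ax\|\ge c\|x\|$.

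The Fourier multiplier of $\mathcal A$ is thus bounded away from zero. So $\mathcal A$ has a bounded inverse commuting with shifts, and $\sum x_ie_i=\sum(\mathcal A^{-1}x)_i\xi_i$. Weak stationarity and the lower bound now follow from (A2). Finally, $0\le k^{-1}\operatorname{Var}(e_1+\dots+e_k)\to Ee_0^2-u(1)$. ∎

**Proof of Lemma 3.2.** Put $z_j=2^{j\alpha}$, and choose $\ell\ge0$ with $z_\ell\le y<z_{\ell+1}$. Then $2^\ell\le y^2\le v(\mathbb Z)$. For a shift $o\in\{0,\dots,2^\ell-1\}$, the blocks of level $j\le\ell$ are the sets $A\cap[o+i2^j,o+(i+1)2^j)$. Since (3.2) implies $EX_i^2\le C$, such a block has $v(B)\le C2^j$.

Let $c_j$ be the sum of $|\operatorname{Cov}(X_i,X_{i'})|$ over ordered pairs lying in different blocks of level $j$. By (3.2), its average over $o$ is at most $\Lambda2^{-j\vartheta}v(A)$. As $\alpha\delta<\vartheta$, some shift satisfies
$$2^{\ell\vartheta}c_\ell+\sum_{j<\ell}z_j^\delta c_j\le Cv(A).\tag{4.1}$$
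We use its blocks of level $\ell$. This proves the variance bound and (i).

For a block of level $j$ and any fixed $a>0$, we claim that
$$E[|S_B|^p;|S_B|>az_j]\le C_av(B).\tag{4.2}$$
The left side is at most $2^pE\{(|S_B|-az_j/2)^+\}^p$. By Lemma A.2 we may take the summands independent in this expectation. Integrating Lemma A.3 with $r>p/2$ bounds it by
$$C\sum_{i\in B}E|X_i|^p+C_av(B)^rz_j^{p-2r}.$$
Since $\alpha>1/2$, a large fixed $r$ gives (4.2), and hence (ii).

For (iii), let $U,V$ be the sums over the two halves of a block $B$ of level $j+1$. Let $U'$ be a copy of $U$ independent of $V$. In the definition of $\zeta(U+V)$ we may subtract a quadratic from $\psi$ and assume $|\psi''(x)|\le|x|^\delta$.

We first replace $U$ by $U'$, then replace both summands by normal variables, and finally correct the variance. With $G$ as in Lemma A.1 for the pair $(U,V)$, this gives
$$\zeta(U+V)\le\iint|s+z|^\delta G(s,z)\,ds\,dz+\zeta(U)+\zeta(V)+C2^{j\delta/2}|\operatorname{Cov}(U,V)|.$$
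Put $\Psi_j(x)=\{(|x|-z_j)^+\}^p$. Since $|x|^\delta\le z_{j+1}^\delta+\Psi_{j+1}''(x)$, Lemma A.1 bounds the integral by
$$z_{j+1}^\delta|\operatorname{Cov}(U,V)|+E\Psi_{j+1}(U'+V)-E\Psi_{j+1}(U+V).$$
Moreover,
$$\Psi_{j+1}(s+z)\le\Psi_j(s)+\Psi_j(z)+2^p(|s|^p+|z|^p)1\{\min(|s|,|z|)>z_{j+1}-z_j\}.$$
By independence, (4.2) and Markov's inequality, the last term evaluated at $(U',V)$ has mean at most $C2^{j(1-\alpha p)}v(B)$.

Let $\zeta_j$ be the sum of $\zeta(S_B)+E\Psi_j(S_B)$ over the blocks of level $j$. We have shown that
$$\zeta_{j+1}\le\zeta_j+Cz_j^\delta c_j+C2^{j(1-\alpha p)}v(A).$$
Taylor's formula gives $\zeta_0\le Cv(A)$. Now (iii) follows from (4.1) and $\alpha p>1$. ∎

**Proof of Lemma 3.3.** We use the zero-bias transform $S^*$ of Goldstein and Reinert [21] and the distance $d^*$ of Lemma A.4. The recursion over subsums is in the spirit of Bolthausen [22]. We split a smoothed indicator into nonnegative pieces and use a different block length for each piece. Negative dependence then gives the main error term a favorable sign.

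Choose $A$ maximizing $(\operatorname{Var}S_A)^{\delta/2}d^*(S_A)$, and write $S=S_A$, $\sigma^2=\operatorname{Var}S$ and $D=d^*(S)$. By Lemma A.4 it suffices to prove $D\le C\sigma^{-\delta}$. We may assume that $\sigma$ exceeds a constant $\sigma_0$, to be chosen last.

For $1\le y\le\sigma$, take the partition of Lemma 3.2 and write $Y=S_B$, $Z=S-S_B$ and $\sigma_B^2=\operatorname{Var}Y$. Sums without an index run over the blocks. Since $\sigma_B\le C\sigma^{1/(2\alpha)}\le\sigma/2$, maximality gives $d^*(Z)\le2D$. Hence $S$ and each $Z$ fall in any interval of length $r$ with probability at most $CQ(r)$, where
$$Q(r)=\min(1,r/\sigma)+D.$$
Lemma 3.2 also gives
$$0\le\sum\sigma_B^2-\sigma^2\le Cy^{-\lambda}\sigma^2,\qquad\sum E|Y|^p\le Cy^\delta\sigma^2.\tag{4.3}$$

Fix a smooth nondecreasing $T$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $h\le H$, a *plateau of type $(h,H)$* is a nonnegative function
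$$\chi(s)=T((s-x)/h)-T((s-x')/H)$$
supported in an interval $I$ of length $5H$. With $f'=\chi$, put
$$\mathcal L(\chi)=E\chi(S^*)-E\chi(S)=\sigma^{-2}E[Sf(S)]-E\chi(S).$$
Note that $|\mathcal L(\chi)|\le2D$.

*Step 1: narrow plateaus.* We show that, for $1\le y\le h\le H\le\sigma$,
$$\mathcal L(\chi)\le C\{y^{-\lambda}H^\delta+(y/h)^\delta+H^2\sigma^{-1/5}\}(\sigma^{-\delta}+D).\tag{4.4}$$
Following Chen and Shao [23], let $\hat K(s)=\sum|Y|1\{s\text{ lies strictly between }0\text{ and }Y\}$ and $K=E\hat K$. Since $f$ is nondecreasing, $E[Yf(Z)]\le0$. Therefore
$$E[Sf(S)]\le\sum E[Y\{f(S)-f(S-Y)\}]=E\int\chi(S-s)\hat K(s)\,ds.$$
We have $\int\chi\le5H$ and $\int|\chi'(x-s)-\chi'(x)|dx\le C(|s|/h)^\delta$. Comparison with $\sigma\mathcal N$ thus gives
$$|E\chi(S-s)-E\chi(S)|\le C(H\sigma^{-1-\delta}+Dh^{-\delta})|s|^\delta.$$
By (4.3),
$$\sigma^{-2}\int E\chi(S-s)K(s)\,ds-E\chi(S)\le Cy^{-\lambda}Q(H)+Cy^\delta(H\sigma^{-1-\delta}+Dh^{-\delta}).$$

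For fixed $s$, the summands of $\hat K(s)$ are the same monotone function of pairwise NQD variables. Hence $\operatorname{Var}\hat K(s)\le\sum E[Y^2;|Y|>|s|]$. Put $R=\sigma^{3/5}$. The Cauchy–Schwarz inequality and (4.3) give
$$E\int_{|s|\le R}\chi(S-s)|\hat K(s)-K(s)|\,ds\le C\{RQ(H)\}^{1/2}\{R^{1-\delta}y^\delta\sigma^2\}^{1/2}.$$
For the remaining range,
$$E\int_{|s|>R}\chi(S-s)\hat K(s)\,ds\le5H\sum E[|Y|;|Y|>R]\le CHy^\delta R^{-1-\delta}\sigma^2.$$
Since $Q(H)\le H^\delta(\sigma^{-\delta}+D)$, both bounds are at most $CH^2\sigma^{2-1/5}(\sigma^{-\delta}+D)$. This proves (4.4).

*Step 2: wide plateaus.* Fix $\kappa\in(0,1)$. Let $1\le y\le\sigma$, $L\ge2$ and $h\ge Ly$, and put $\Theta=L\sigma^{-\delta}+y^{-\delta}D$. We show that, for $L$ sufficiently large,
$$\mathcal L(\chi)\le C_\kappa\{y^{-\lambda}\min(1,H/\sigma)^{1-\kappa}+\Theta+L^{-\kappa}D\}.\tag{4.5}$$
No constant in this step depends on $L$. For $s\ge y$ we have $Q(Ls)\le\Theta s^\delta$, so Lemma 3.2(ii) gives
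$$\sum\int_y^\infty sP(|Y|\ge s)Q(Ls)\,ds\le C\Theta\sigma^2.\tag{4.6}$$

Let $G\ge0$ be the function of Lemma A.1 for $(Y,Z)$, and define
$$V(r)=\sigma^{-2}\sup_{|J|=r}\sum\int_J\int_{\mathbb R}G(s,z)\,ds\,dz,$$
where $J$ runs over intervals. This function is bounded, nondecreasing and subadditive.

Let $\Omega_s=\{Y>s\}$ for $s>0$, and $\Omega_s=\{Y\le s\}$ for $s<0$. Suppose that $z'-z$ has the sign of $s$, and let $J=(\min(z,z'),\max(z,z')]$. The definition of $G$ gives
$$G(s,z)+P(\Omega_s,Z\in J)=G(s,z')+P(\Omega_s)P(Z\in J).\tag{4.7}$$

Put $F(s,z)=sf(s+z)-\sigma_B^2\chi(s+z)$ and $\bar s=\max(-H,\min(s,H))$. Write $F=F_1+F_2$, where $F_1(s,z)=F(\bar s,z)+(s-\bar s)f(z)$. Then
$$\partial_s\partial_zF_1=1_{|s|\le H}\{\chi(s+z)+s\chi'(s+z)-\sigma_B^2\chi''(s+z)\}+1_{|s|>H}\chi(z).$$
Since $\sigma_B\le Cy\le CH$, we also have
$$|F_2(s,z)|\le CH|s|\,1\{|s|>H,\ \operatorname{dist}(z,I)\le|s|\}.$$
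Let $Y'$ be a copy of $Y$ independent of $Z$. Lemma A.1 applied to $F_1$, together with (4.3), yields
$$\sigma^2\mathcal L(\chi)+\mathcal M\le Cy^{-\lambda}Q(H)\sigma^2+R_1+R_2+R_3,\tag{4.8}$$
where
$$\begin{aligned}
\mathcal M&=\sum\iint\{1_{|s|\le H}\chi(s+z)+1_{|s|>H}\chi(z)\}G\ \ge0,\\
R_1&=\sum|EF(Y',Z)|,\\
R_2&=\sum\iint_{|s|\le H}\{|s\chi'(s+z)|+\sigma_B^2|\chi''(s+z)|\}G,\\
R_3&=\sum\{E|F_2(Y,Z)|+E|F_2(Y',Z)|\}.
\end{aligned}$$

To bound $R_1$, put $f_*(s)=\int_0^s\{E\chi(x+Z)-E\chi(Z)\}dx$. Then $EF(Y',Z)=E[Yf_*(Y)-\sigma_B^2f_*'(Y)]$. The interval bound for $Z$ gives
$$|f_*'(s)|\le C\Theta\max(h,|s|)^\delta,\qquad|f_*^{(j)}(s)|\le C\Theta h^{1+\delta-j}\quad(2\le j\le4).$$
Let $f_0(s)=f_*(s)\{1-T(|s|/h)\}$ and $\psi(s)=sf_0(s)-\sigma_B^2f_0'(s)$. Then $|\psi''|\le C\Theta h^\delta$ and $|\psi'''|\le C\Theta h^{\delta-1}$, so $\psi''$ is $\delta$-Hölder with constant $C\Theta$. As $E\psi(\sigma_B\mathcal N)=0$, we get $|E\psi(Y)|\le C\Theta\zeta(Y)$. The remainder $f_*-f_0$ contributes at most $C\Theta E[|Y|^p;|Y|>h]$. Lemma 3.2 now gives
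$$R_1\le C\Theta\sigma^2.$$

The integrand of $R_2$ vanishes unless $z$ lies in the $H$-neighborhood $I'$ of $I$. We have $\sigma_B^2|\chi''|\le C/L$, and $|s\chi'|\le C/L$ for $|s|\le y$. These parts contribute at most $C\sigma^2V(7H)/L$. For $y<|s|\le H$, averaging (4.7) over $z'$ within distance $L|s|$ of $z$, on the permitted side, gives
$$|s|\sup_{z\in I'}G(s,z)\le L^{-1}\int_{I''}G(s,z')\,dz'+C|s|P(|Y|\ge|s|)Q(L|s|).$$
Here $I''$ is a fixed interval of length $9LH$. Since $\int|\chi'|\le2$, (4.6) yields
$$R_2\le C\sigma^2\{V(LH)/L+\Theta\}.$$

For $R_3$, split according to $r<|Y|\le2r$, where $r=2^jH$ and $j\ge0$. On this event, $|F_2(Y,Z)|\le CHr1\{Z\in J_r\}$ for a fixed half-open interval $J_r$ of length $10r$. Use (4.7) with $z$ at one end of $J_r$ and $z'$ beyond the other end. Averaging over $r/2\le|s|\le r$ and over an interval of values $z'$ of length $Lr$, we obtain
$$\sum P(|Y|>r,Z\in J_r)\le\frac Cr\sum\int_{r/2}^rP(|Y|\ge s)Q(Ls)\,ds+\frac{C\sigma^2V(Lr)}{Lr^2}.$$
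The first term alone bounds the corresponding sum for $Y'$. Multiply by $CHr$ and sum over $j$. Since $s\ge H/2\ge y$ in these integrals, (4.6) gives
$$R_3\le C\sigma^2\Big\{\Theta+\sum_{j\ge0}\frac{V(2^jLH)}{2^jL}\Big\}.$$

As $y^{-\lambda}D\le\Theta$, inequality (4.8) becomes
$$\mathcal L(\chi)+\sigma^{-2}\mathcal M\le C\Big\{y^{-\lambda}\min(1,H/\sigma)+\Theta+\sum_{j\ge0}\frac{V(2^jLH)}{2^jL}\Big\}.\tag{4.9}$$
This inequality also controls $V$. Given an interval $J$ of length $r\ge H$, there is a plateau of type $(r,r)$ equal to one on the $r$-neighborhood of $J$. For this plateau, $\mathcal M\ge\sum\int_J\int G$ and $\mathcal L\ge-2D$. Hence
$$V(r)\le C\Big\{D+y^{-\lambda}\min(1,r/\sigma)+\Theta+\sum_{j\ge0}\frac{V(2^jLr)}{2^jL}\Big\}.$$
The finite quantity $V_*=\sup_{r\ge H}(H/r)^{1-\kappa}V(r)$ therefore satisfies
$$V_*\le C\{D+y^{-\lambda}\min(1,H/\sigma)^{1-\kappa}+\Theta\}+C_\kappa L^{-\kappa}V_*.$$
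For large $L$ the last term is absorbed on the left. The series in (4.9) is at most $C_\kappa L^{-\kappa}V_*$, and (4.5) follows.

*Step 3: summation.* Choose $\theta>1$ with $\mu=\lambda-\theta^2\delta>0$. Let $h_k=h_0^{\theta^k}$, where $h_0$ is a large constant, and let $k_*$ be the first index with $h_{k_*}\ge\sigma$. We take $\sigma_0>h_0$, so that $k_*\ge1$. For fixed $x$, put $T_k(s)=T((s-x)/h_k)$ and $\chi_k=T_k-T_{k+1}$. Then $\chi_k$ is a plateau of type $(h_k,h_{k+1})$. The density of $S^*$ is at most $1/\sigma$, so
$$P(S^*>x)-P(S>x)\le\frac{2h_1}\sigma+\sum_{k=1}^{k_*-1}\mathcal L(\chi_k)+\mathcal L(T_{k_*}).\tag{4.10}$$
For the term of index $k$ we take $y=h_{k-1}$.

If $h_{k+1}\le\sigma^{1/20}$, then (4.4) bounds that term by
$$C\{h_{k-1}^{-\mu}+h_{k-1}^{-(\theta-1)\delta}+h_{k+1}^{-2}\}(\sigma^{-\delta}+D).$$
Fix $h_0$ so large that these bounds sum to at most $(\sigma^{-\delta}+D)/4$.

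For the other indices, $\sigma^a<y<\sigma$ with $a=1/(20\theta^2)$, so their number is bounded in terms of $\theta$. Apply (4.5) with $\kappa=\min(a\mu,1/2)$. Its condition $h_k\ge Ly$ holds once $\sigma_0$ is large enough in terms of $L$. For $k<k_*$ we have $H=y^{\theta^2}$, and
$$y^{-\lambda}\min(1,H/\sigma)^{1-\kappa}\le y^{-\lambda}\sigma^\kappa(H/\sigma)^\delta=\sigma^{\kappa-\delta}y^{-\mu}\le\sigma^{-\delta}.$$
The function $T_{k_*}$ is a bounded pointwise limit of plateaus of type $(h_{k_*},H)$ as $H\to\infty$. For it, $y^{-\lambda}\le\sigma^{-\lambda/\theta}\le\sigma^{-\delta}$. The remaining terms thus total at most
$$CL\sigma^{-\delta}+C(L^{-\kappa}+\sigma^{-a\delta})D.$$
Choose $L$, and then $\sigma_0$, so that the coefficient of $D$ is at most $1/4$.

Now (4.10) is at most $C\sigma^{-\delta}+D/2$. The same argument for $\{-X_i\}$ bounds the opposite difference. Hence $D\le C\sigma^{-\delta}+D/2$, as required. ∎

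**Proof of Lemma 3.4.** Truncating $b$ does not increase $\rho=\rho(b)$. By an $L^2$ limit we may therefore assume that $b$ has finite support. Since $u$ is bounded, we may assume $\tau>1/2$. We may also assume $\Gamma=\Gamma_n(\tau)\le1$. Put
$$\vartheta=\delta/(2\tau)\in(\delta/2,1),\qquad q_0=\lceil N\Gamma^{2/\delta}\rceil,\qquad M=N/q_0.$$
Then $M\ge1/2$ and $M^{-\delta/2}\le2\Gamma$. The definition of $\Gamma$ gives $u(k)\le(q_0/k)^\vartheta$ for $k\le N$. By monotonicity the same bound holds, up to a constant, for $k\le CN$.

For either sign, consider the LNQD sequence
$$X_j=q_0^{-1/2}\sum_{jq_0\le l<(j+1)q_0}b_l^\pm e_l.$$
It has $v(\mathbb Z)\le CM$. Lemmas 3.1 and A.2 and the bound $|b_l|\le C$ give the first two conditions in (3.2). If $l,l'$ belong to blocks $j,j'$, then $|j-j'|\le1+|l-l'|/q_0$. Using also $2|b_lb_{l'}|\le b_l^2+b_{l'}^2$, we bound the last sum in (3.2) by
$$Cv(A)\Big\{\frac{u(1)}q+\frac1{qq_0}\sum_{k=1}^{qq_0}u(k)\Big\}\le Cq^{-\vartheta}v(A),\qquad q\le v(\mathbb Z).$$
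Thus (3.2) holds.

Let $W_\pm=\sum b_l^\pm e_l$, with variances $\sigma_\pm^2$. Replacing $b$ by $-b$ if necessary, assume $\sigma_+\ge\sigma_-$. Then $\sigma_+^2\ge cN$, and Lemma 3.3 gives $d(W_+)\le C\Gamma$. If $W_+'$ is a copy of $W_+$ independent of $W_-$, it follows that
$$|P(W_+'-W_-\le x)-E\psi(q_0^{-1/2}W_-)|\le C\Gamma,\qquad\psi(s)=\Phi\big((x+q_0^{1/2}s)/\sigma_+\big).$$
Here $|\psi''|\le C/M$, and $\psi''$ is $\delta$-Hölder with constant $CM^{-p/2}$.

We next replace $W_-$ by $\sigma_-\mathcal N$ in this expectation. Let $v=v(\mathbb Z)$ for the sequence built from $b^-$. If $v<1$, Taylor's formula bounds the error by $C/M\le C\Gamma$. Otherwise use Lemma 3.2 with $y=\sqrt v$. Make the blocks independent one at a time by Lemma A.1, replace them by normal variables, and correct the variance. The total error is at most
$$C\{M^{-1}v^{1-\lambda/2}+M^{-p/2}v\}\le CM^{-\delta/2}\le C\Gamma.$$
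So $W_+'-W_-$ is within Kolmogorov distance $C\Gamma$ of the centered normal law with variance $\sigma_+^2+\sigma_-^2$.

The pair $(W_+,W_-)$ is NQD with covariance $-N\rho$. By Lemma A.1, the expectations of $T((\cdot-x)/(\epsilon\sqrt N))$ at $W$ and at $W_+'-W_-$ differ by at most $C\rho\epsilon^{-2}$. Also $\operatorname{Var}W=\sigma_+^2+\sigma_-^2+2N\rho$. Hence, for every $\epsilon>0$,
$$d(W)\le C(\Gamma+\epsilon+\rho\epsilon^{-2}+\rho).$$
Minimize over $\epsilon$ and use $\rho\le C$. ∎

**Proof of Lemma 3.5.** The function $2^{-m}E_m(t,\cdot)$ is bounded by $C$ and supported in an interval of length $C2^{-m}$. Put $\pi_i=n|A_i|$ if $A_i$ meets this interval, and $\pi_i=0$ for all other $i\in\mathbb Z$. Let $K_i$ be the mean of the function over $A_i$, with $K_i=K_1$ for $i<1$ and $K_i=K_n$ for $i>n$. Then
$$w_i=\pi_iK_i,\qquad 0\le\pi_i\le C,\qquad\sum\pi_i\le CN.$$
This proves the first assertion.

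Let $\phi$ be Lipschitz and put $\omega(k)=\min(1,|k|/N)$, so that $|K_i-K_j|\le C\omega(i-j)$. The number $b_l$ is $(\mathcal A\pi)_l$ times a weighted mean of the $K_{l+j}$. From $x^+z^-\le(x-z)^2$ and Jensen's inequality,
$$b_l^+b_{l+k}^-\le\sum_{j,j'}|a_ja_{j'}|\,\pi_{l+j}\pi_{l+k+j'}(K_{l+j}-K_{l+k+j'})^2.$$
Summing over $l$ gives $\sum_lb_l^+b_{l+k}^-\le CN\{\omega^2(k)+\eta_n\}$.

Suppose instead that $|A_i|=1/n$ and $E_m(t,\cdot)$ vanishes outside $[0,1]$. Then $|w_i-w_{i+k}|\le C\omega(k)$ for all $i\in\mathbb Z$, and $w$ has at most $CN$ nonzero entries. Since $\mathcal A$ is bounded and commutes with shifts,
$$\sum_lb_l^+b_{l+k}^-\le\sum_l(b_l-b_{l+k})^2\le CN\omega^2(k).$$

Finally, $u(k)\le C\Gamma_n(1/3)^3(N/k)^{3\delta/2}$ for $k\le\lceil N\rceil$, and $3\delta/2<2$. Therefore
$$\sum_k|\operatorname{Cov}(e_0,e_k)|\,\omega^2(k)\le2N^{-2}\sum_{k=1}^{\lceil N\rceil}ku(k)\le C\Gamma_n(1/3)^3.$$
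Together with $u(1)\le C$, this proves both bounds on $\rho(b)$. ∎

**Proof of Lemma 3.6.** We alter a Gaussian sequence in two directions and then verify the LNQD property. Constants implicit in $O(\varkappa)$ depend only on $\beta$ and $c_0$. We fix $\varkappa$ small, after which other constants may depend on it. Put $\epsilon=c_*N^{-\beta}$, where $c_*\le\varkappa$ is chosen last.

*Step 1: the Gaussian sequence.* Let $\Sigma$ have unit diagonal and off-diagonal entries $-\varkappa|i-j|^{-1-\beta}$. It differs from the identity by $O(\varkappa)$ in operator norm. Put $b^{(1)}=b1_{\mathcal P}$, $b^{(2)}=-b1_{\mathcal P^c}$ and
$$f=\frac{(\Sigma b)1_{\mathcal P}}{\langle b^{(1)},\Sigma b\rangle},\qquad\tilde f=\frac{(\Sigma b)1_{\mathcal P^c}}{\langle b^{(2)},\Sigma b\rangle}.$$
These vectors have disjoint supports, $\langle b,f\rangle=1$ and $\langle b,\tilde f\rangle=-1$. In $\ell^2$,
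$$f=b^{(1)}/\|b^{(1)}\|^2+O(\varkappa),\qquad\tilde f=b^{(2)}/\|b^{(2)}\|^2+O(\varkappa).\tag{4.11}$$

Let $\bar f_i=|f_i|+|\tilde f_i|$. Then $\bar f_i\le CN^{-1/2}$ for all $i$, and $\bar f_i\le CN^{1/2}\operatorname{dist}(i,J)^{-1-\beta}$ outside $J$. It follows that
$$\bar f_i\bar f_j\le CN^\beta|i-j|^{-1-\beta}\qquad(i\ne j).$$
For $|i-j|\le3|J|$ this uses the first bound twice. Otherwise one index is at distance at least $|i-j|/3$ from $J$, and we use each bound once.

The matrix $\Sigma_0=\Sigma+\epsilon(f\tilde f^\top+\tilde ff^\top)$ has unit diagonal and differs from the identity by $O(\varkappa)$. For small $c_*$,
$$(\Sigma_0)_{ij}\le-cN^{-\beta}\bar f_i\bar f_j\qquad(i\ne j).\tag{4.12}$$
Under $P_0$, let $e$ be centered Gaussian with covariance $\Sigma_0$. Let $\mathbf F$ have columns $f,\tilde f$, and set
$$\Omega=(\mathbf F^\top\Sigma_0^{-1}\mathbf F)^{-1},\qquad U=(U_1,U_2)^\top=\Omega\mathbf F^\top\Sigma_0^{-1}e.$$
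Then $U$ has covariance $\Omega$, whose eigenvalues lie in $[c,C]$, and $\operatorname{Cov}(e,U)=\mathbf F\Omega$. Thus
$$e=U_1f+U_2\tilde f+e^\circ,\tag{4.13}$$
with $e^\circ$ independent of $U$. Moreover, $\langle x,e^\circ\rangle=0$ whenever $\Sigma_0x$ lies in the span of $f,\tilde f$. In particular, $\langle b,e\rangle=U_1-U_2$.

*Step 2: the perturbation.* Fix a smooth probability density $\psi$ supported in $[-1,1]$ with $\psi'(0)\ne0$. Put $k(s)=\epsilon h^{-1}\psi(s/h)$, where $h=1$ for (i) and $h=(C_1\epsilon)^{1/3}$ for (ii). Define
$$\nu(x_1,x_2)=-\partial_1\partial_2\{k(x_1-x_2)\psi(x_2)\}=k''(x_1-x_2)\psi(x_2)-k'(x_1-x_2)\psi'(x_2).$$
For $h\le1$, $\nu$ is supported in a fixed compact set and $|\nu|\le C\epsilon h^{-3}$. Let $\varphi_U$ be the density of $U$. Taking $C_1$ large and then $c_*$ small, we have $h\le1$ and $|\nu|\le\varphi_U/2$.

Define $P$ by giving $U$ the density $\varphi_U+\nu$ in (4.13), with $e^\circ$ unchanged and independent of $U$. Both marginals of $\nu$ vanish, and $f_i\tilde f_i=0$. Hence every $e_i$ remains standard normal. Since $\iint x_1x_2\,\nu=-\epsilon$, the new covariance matrix is exactly $\Sigma$. The density of $U_1-U_2$ changes by $k''$, so
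$$P(\langle b,e\rangle\le0)-\tfrac12=k'(0)=\epsilon h^{-2}\psi'(0).$$
This has order $N^{-\beta}$ in (i) and $N^{-\beta/3}$ in (ii). For small $\varkappa$, all requirements of $\mathcal E(\delta,\beta)$ other than LNQD are now met.

Let $r,\tilde r\ge0$ be nonzero vectors with disjoint finite supports. Scale them so that $Y=\langle r,e\rangle$ and $Z=\langle\tilde r,e\rangle$ have variance one under $P_0$. Let $-\varrho$ be their correlation under $P_0$. By (4.12),
$$cN^{-\beta}\langle r,\bar f\rangle\langle\tilde r,\bar f\rangle\le\varrho\le1/2.\tag{4.14}$$
We must show that $(Y,Z)$ is NQD under $P$. Let $\varphi_s$ be the standard bivariate normal density with correlation $s$, and let $v_0$ be the conditional variance of $U_1-U_2$ given $(Y,Z)$ under $P_0$. Below, $\chi,\chi_0,\chi_1,\dots$ denote smooth functions supported in a fixed compact set, with uniform bounds on their derivatives of each order.

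*Step 3: the case $h=1$ or $v_0\ge\varkappa^2$.* Under $P_0$, write $U=\mathbf aY+\tilde{\mathbf a}Z+U^\circ$ with $U^\circ$ independent of $(Y,Z)$. The regression formula gives
$$\mathbf a=\Omega\mathbf F^\top(r+\varrho\tilde r)/(1-\varrho^2),$$
and symmetrically for $\tilde{\mathbf a}$. By (4.14),
$$|\mathbf a||\tilde{\mathbf a}|\le C\{\langle r,\bar f\rangle\langle\tilde r,\bar f\rangle+\varrho\}\le CN^\beta\varrho.$$
Put $\omega=1+\nu/\varphi_U$. The density of $(Y,Z)$ under $P$ is $\varphi_{-\varrho}\bar\omega$, where
$$\bar\omega(y,z)=E_{P_0}\,\omega(\mathbf ay+\tilde{\mathbf a}z+U^\circ)\in[1/2,3/2].$$

Each first or second derivative of $\omega$ is a finite sum of terms $k^{(j)}(x_1-x_2)\chi(x_1,x_2)$ with $j\le4$. Such a term has expectation $O(\epsilon)$ at every translate of $U^\circ$. This is immediate if $h=1$. Otherwise, write $U_2^\circ$ as a multiple of $U_1^\circ-U_2^\circ$ plus an independent remainder. The multiple is bounded because $v_0\ge\varkappa^2$. Condition on the remainder and integrate by parts $j$ times against the normal density of variance $v_0$. The result is at most $C\int k=C\epsilon$ in absolute value.

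Consequently, for small $c_*$,
$$\partial_y\partial_z\log(\varphi_{-\varrho}\bar\omega)\le-\frac{\varrho}{1-\varrho^2}+C\epsilon|\mathbf a||\tilde{\mathbf a}|\le-\varrho+Cc_*\varrho\le0.$$
By Lemma A.5(i), $(Y,Z)$ is NQD. This completes the proof of (i).

*Step 4: the case $v_0<\varkappa^2$ in (ii).* Now $\|b-xr-\tilde x\tilde r\|\le2\varkappa$ for some reals $x,\tilde x$. Taking positive or negative parts is a contraction of $\ell^2$, and $\|b^\pm\|\ge c_0$. So $x$ and $\tilde x$ have opposite signs. After exchanging $r$ and $\tilde r$ if necessary,
$$r=b^+/\|b^+\|+O(\varkappa),\qquad\tilde r=b^-/\|b^-\|+O(\varkappa).$$
From (4.11) and (4.14) we obtain $\varrho\ge cN^{-\beta}$. By (4.13),
$$(Y,Z)^\top=\mathbf LU+(Y^\circ,Z^\circ)^\top,\qquad\mathbf L=\operatorname{diag}(\|b^+\|^{-1},\|b^-\|^{-1})+O(\varkappa).$$
The vector $(Y^\circ,Z^\circ)$ is Gaussian and independent of $U$. Its coordinates have standard deviation $O(\varkappa)$, since $r$ and $\tilde r$ are within $O(\varkappa)$ of the span of $\Sigma_0^{-1}f$ and $\Sigma_0^{-1}\tilde f$. We may assume that these standard deviations are at most $1/4$.

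In the coordinates $(y,z)^\top=\mathbf L(x_1,x_2)^\top$, we have $x_1-x_2=\ell y-\tilde\ell z$ with $\ell,\tilde\ell\in[c,C]$. The image $\tilde\nu$ of the signed measure $\nu$ therefore has density
$$k''\chi_0+k'\chi_1=-\frac{\partial_y\partial_z(k\chi_0)}{\ell\tilde\ell}+\partial_y(k\chi_2)+k\chi_3,\qquad\chi_0\ge0,$$
where $k$ and its derivatives are evaluated at $\ell y-\tilde\ell z$.

Integrate over a quadrant $\mathcal Q=\{\iota(y-y_0)>0,\ \tilde\iota(z-z_0)>0\}$, where $\iota,\tilde\iota\in\{-1,1\}$. The first term gives $-\iota\tilde\iota(k\chi_0)(y_0,z_0)/(\ell\tilde\ell)$. The other two give $O(\epsilon)$, because $\int k=\epsilon$. Since $k\chi_0\ge0$,
$$\iota\tilde\iota\,\tilde\nu(\mathcal Q)\le C\epsilon.\tag{4.15}$$
Over a coordinate half-plane the first term integrates to zero, so the $\tilde\nu$-measure of that half-plane is $O(\epsilon)$.

Fix $y,z$, with signs $\iota,\tilde\iota$ (taken to be $1$ at zero). Let $B=\{\iota Y>|y|\}$ and $\tilde B=\{\tilde\iota Z>|z|\}$. The NQD inequality at $(y,z)$ is equivalent to $\iota\tilde\iota\operatorname{Cov}_P(1_B,1_{\tilde B})\le0$.

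Condition on $(Y^\circ,Z^\circ)$. The half-plane defining $B$ misses the support of $\tilde\nu$ unless $|Y^\circ|\ge|y|-C$, an event of probability at most $Ce^{-2y^2}$. The same holds for $\tilde B$. We have $\min(e^{-2y^2},e^{-2z^2})\le e^{-y^2-z^2}$ and $e^{-y^2}\le CP_0(B)$. So (4.15) and the half-plane bound give
$$\iota\tilde\iota(P-P_0)(B\cap\tilde B)\le C\epsilon P_0(B)P_0(\tilde B),\qquad|(P-P_0)(B)|\le C\epsilon P_0(B),$$
and likewise for $\tilde B$. By Lemma A.5(ii),
$$\iota\tilde\iota\operatorname{Cov}_P(1_B,1_{\tilde B})\le-\int_0^\varrho\varphi_{-s}(y,z)\,ds+C\epsilon P_0(B)P_0(\tilde B).\tag{4.16}$$

For $0\le s\le s_*=\{2(1+|y|)(1+|z|)\}^{-1}$, the formula for the normal density gives $\varphi_{-s}(y,z)\ge c\varphi_0(y,z)$. By the normal tail bound, the integral in (4.16) is at least
$$c\varrho s_*\varphi_0(y,z)\ge c\varrho P_0(B)P_0(\tilde B).$$
Since $\varrho\ge cN^{-\beta}$ and $\epsilon=c_*N^{-\beta}$, the right side of (4.16) is negative for small $c_*$. This proves (ii). ∎

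## 5. Appendix

**Lemma A.1** (Hoeffding's identity; see [9, 10]). Let $(Y,Z)$ be NQD with finite $p$th moments, and let $Y'$ be a copy of $Y$ independent of $Z$. Put
$$G(s,z)=P(Y>s)P(Z>z)-P(Y>s,Z>z)\ge0.$$
Suppose that $F(s,z)-F(s,0)-F(0,z)+F(0,0)=\int_0^s\int_0^zF_{12}$ with $|F_{12}(s,z)|\le C(1+|s|+|z|)^\delta$, and that $F(Y,0)$ and $F(0,Z)$ are integrable. Then
$$EF(Y,Z)-EF(Y',Z)=-\iint F_{12}\,G.$$
In particular, $\iint G=|\operatorname{Cov}(Y,Z)|$.

**Lemma A.2** (compare Shao [24] for negative association). Let $X_1,\dots,X_k$ be centered and LNQD with finite $p$th moments, and let $z\ge0$. Then $E\{(|\sum X_i|-z)^+\}^p$ does not exceed its value for independent variables with the same marginals. Consequently,
$$E\Big|\sum X_i\Big|^p\le C\Big\{\sum(E|X_i|^p)^{2/p}\Big\}^{p/2}.$$
The first statement follows by applying Lemma A.1 to this convex function, one summand at a time. The second then follows from the Marcinkiewicz–Zygmund inequality.

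**Lemma A.3** (Fuk–Nagaev inequality; [25, Chapter 2]). If $X_1,\dots,X_k$ are independent and centered, with $v=\sum EX_i^2\in(0,\infty)$, then for $x,r>0$,
$$P\Big(\Big|\sum X_i\Big|\ge x\Big)\le\sum P(|X_i|\ge x/r)+2e^r\{1+x^2/(rv)\}^{-r}.$$

**Lemma A.4** ([21], [26, Chapter 2]). Let $S$ be centered with variance $\sigma^2\in(0,\infty)$. Then $\sigma^{-2}E[S;S>x]$ is a probability density bounded by $1/\sigma$. A variable $S^*$ with this density satisfies $E[Sf(S)]=\sigma^2Ef'(S^*)$ for Lipschitz $f$. Moreover,
$$d(S)\le2d^*(S),\qquad d^*(S):=\sup_x|P(S^*>x)-P(S>x)|.$$
The inequality holds because the bounded solution of $f'(s)-sf(s)=1_{s\le x}-\Phi(x)$ has $sf(s)$ increasing with oscillation at most one [26, Lemma 2.3]. Thus $f'$ has total variation at most two.

**Lemma A.5.** (i) [9] A pair with a positive smooth density whose logarithm has nonpositive mixed derivative is NQD.

(ii) [27] A standard bivariate normal pair with correlation $-\varrho\in(-1,0]$ satisfies
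$$P(Y>y,Z>z)-P(Y>y)P(Z>z)=-\int_0^\varrho\varphi_{-s}(y,z)\,ds.$$
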